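# The Price of Head Collapse: A Learning Separation Between the Infinite Limits of Attention-Only Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can be widened by increasing the head dimension $N$ or the number of heads $\mathcal H$. Under $\mu$P the first limit makes all heads identical, while the second keeps a distribution over heads. We prove that the two limits differ in what they can learn. Our setting is an attention-only transformer with fixed embedding and readout, trained by plain SGD on the logistic loss from Gaussian initialization.

For one layer, single-example steps and balanced labels, we show that collapse can last forever at finite size. On centered sequences with a common covariance and query token, the loss tends to chance level with high probability once $N\gtrsim\log\mathcal H$. In contrast, the one-layer infinite-head limit learns every hard-attention classifier with margins and rank at most $N$, with a polynomial mistake bound. This needs no distributional assumption beyond a rank condition on the first minibatch.

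Consequently, one infinite-head layer learns a two-example task that the $N\to\infty$ limit learns at no depth. It also learns intersections of halfspaces with polynomial weights in polynomially many steps. Under a standard lattice assumption, no $N\to\infty$ limit with polynomial depth, head count and bit length does so.

## 1 Introduction

Infinite limits are used to decide how transformers should be scaled. Bordelon, Chaudhry and Pehlevan [1] used dynamical mean field theory (DMFT) to describe training as $N$, $\mathcal H$ or the depth $L$ goes to infinity. They found that the $N\to\infty$ limit requires the $\mu$P scaling of attention logits [2, 3], and that all heads in a layer then follow the same dynamics. They proposed the $\mathcal H\to\infty$ limit as a way to retain diverse heads.

That analysis holds for a fixed number of steps and leaves open whether collapse has a cost. Finite-size fluctuations might separate the heads later in training. Diverse heads might also be unnecessary when one head suffices to represent the task. We show that both possibilities can fail. Many heads let SGD search over attention patterns, and collapse removes this ability even when the target needs a single head.

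All of our results concern attention-only $\mu$P transformers with fixed embedding and readout, trained on the logistic loss. Our contributions are as follows.

1. We show that head collapse can be permanent at finite size. For one layer trained on centered sequences with a common covariance and query token, single-example SGD with balanced labels drives every head to uniform attention, with high probability, when $N\gtrsim\log\mathcal H$ (Result 1).
2. We prove a polynomial mistake bound for the one-layer infinite-head limit on any stream labeled by hard-attention heads with margins, under a rank condition on the first minibatch. All four attention matrices are trained, with no added noise or regularization (Result 2).
3. We give a task with two examples that separates the limits unconditionally. The $N\to\infty$ limit fails on it at every depth, head count and training time (Result 3).
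4. We give a separation that uses no symmetry of the data. It is superpolynomial, and it assumes lattice hardness and that the numbers in the $N\to\infty$ limit have polynomial bit length (Result 4).

### 1.1 Related Works

Hron et al. [5] studied infinitely many heads at initialization, and [1] extended this picture to training. Rigorous training limits are available through Tensor Programs [2, 4] and, jointly in width and depth, from Chaintron, Chizat and Maass [7]. A parameterization with $1/\sqrt N$ logits was recently proposed in [8]. These works identify limits over a fixed number of steps. We ask what the limits learn.

Global convergence results for mean-field attention take several forms. Petit, Poon and Peyré [11], extending Chizat and Bach [9], give conditions under which the gradient flow reaches a global minimizer if it converges. Liu and Herty [12] obtain rates with entropic regularization and a log-Sobolev condition. Other guarantees rest on a tangent kernel condition [14, 15]. See also [13] for the mean-field description of cross-entropy training. We know of no earlier published guarantee for unregularized mean-field attention that is polynomial in both the dimension and the inverse attention margin without distributional assumptions. Our proof uses the idea that useful particles gain mass exponentially [9, 10], together with Novikoff's perceptron argument [16].

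Heads that start close together can specialize after a transient [17, 18]. Result 1 gives a setting where they never do. Its mechanism, attraction to a saddle by multiplicative SGD noise, is known from other models [19, 20].

Chen and Li [23] prove computational lower bounds for learning multi-head attention. We use the hardness theorem of Klivans and Sherstov [21], with an encoding of the kind used in multiple-instance learning [22]. Glasgow, Wu and Bruna [24] give conditions under which polynomial width tracks a mean-field limit for polynomial time. Result 4 gives an attention task where, under its hardness assumption, such tracking is impossible.

## 2 Parameterization and Training Dynamics

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

### 2.1 Model Scalings

We use the attention-only model of [1, Appendix E] with $\alpha_{\mathcal A}=\beta_0=\gamma_0=1$. An input is a sequence $X=(x_1,\dots,x_S)$ of tokens in the unit ball of $\mathbb R^D$. Any positional information is part of the tokens. With $d=N\mathcal H$ and $\alpha_L\in\{\frac12,1\}$,

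$$
h^1_s=W^0x_s,\qquad
h^{\ell+1}_s=h^\ell_s+\frac{1}{L^{\alpha_L}\sqrt d}\sum_{\mathfrak h=1}^{\mathcal H}W^\ell_{O\mathfrak h}\sum_{s'}\operatorname{softmax}_{s'}\!\Big(\frac{q^\ell_{\mathfrak hs}\cdot k^\ell_{\mathfrak hs'}}{N}\Big)v^\ell_{\mathfrak hs'} .
$$

Here $q^\ell_{\mathfrak hs}=W^\ell_{Q\mathfrak h}h^\ell_s/\sqrt d\in\mathbb R^N$, and keys and values are defined in the same way. The output is $f=d^{-1}w\cdot\sum_s\pi_sh^{L+1}_s$ for a fixed probability vector $\pi$. This covers mean pooling and last-token readout ($\pi_S=1$). Tokens $x_s$ with $\pi_s>0$ are called *query tokens*.

The vector $w$ and the columns of $W^0$ are fixed, mutually orthogonal and of norm $\sqrt d$. The matrices $W_Q,W_K,W_V,W_O$ start with independent standard Gaussian entries. They are trained by SGD with rate $\eta\,d\,L^{2\alpha_L-1}$ on the loss $\log(1+e^{-yf})$, where $y=\pm1$. The minibatches $\mathfrak B_0,\mathfrak B_1,\dots$ do not depend on the initialization.

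We measure performance by the probability that the model assigns to the wrong label:

$$
\operatorname{err}_t(X,y)=\frac1{1+e^{yf_t(X)}},\qquad
M_T=\sum_{t<T}\frac1{|\mathfrak B_t|}\sum_{(X,y)\in\mathfrak B_t}\operatorname{err}_t(X,y).
$$

At batch size one, $M_T$ is the expected number of mistakes when predictions are sampled from the model. Predicting $\operatorname{sign}f_t$ makes at most $2M_T$ mistakes. Chance level is $M_T=T/2$.

### 2.2 One Layer as a System of Heads

For $L=1$, each head is described exactly by $\theta=(Q,K,V,o)$, where $Q,K,V\in\mathbb R^{N\times D}$ and $o\in\mathbb R^N$ start with independent $\mathcal N(0,1/N)$ entries (Appendix A). Put $B=Q^\top K$ and $u=V^\top o$, and let $\langle\cdot\rangle$ denote the average over heads. Then

$$
f(X)=\langle u\cdot a(B;X)\rangle,\qquad
a(B;X)=\sum_s\pi_s\sum_{s'}\operatorname{softmax}_{s'}(x_s^\top Bx_{s'})\,x_{s'} .
$$

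Let $\Gamma(B,u;X)=\nabla_B[u\cdot a(B;X)]$. For $(X_i,y_i)\in\mathfrak B_t$, let $r_i=\eta y_i\operatorname{err}_t(X_i,y_i)/|\mathfrak B_t|$. One SGD step is

$$
o\leftarrow o+Vb,\qquad V\leftarrow V+ob^\top,\qquad Q\leftarrow Q+KG^\top,\qquad K\leftarrow K+QG, \tag{1}
$$

with $b=\sum_ir_i\,a(B;X_i)$ and $G=\sum_ir_i\,\Gamma(B,u;X_i)$. As $\mathcal H\to\infty$, the outputs converge almost surely to those of the same recursion with $\langle\cdot\rangle$ read as an expectation. We call this system $\mathcal H=\infty$.

## 3 Learning in the Two Limits

We first show that large $N$ can stop learning for all time. We then show that large $\mathcal H$ guarantees learning, and compare the two limits on common tasks.

### 3.1 Scaling Dimension-Per-Head

At large $N$, every head starts near a saddle with uniform attention and zero output. We show that SGD can be attracted to this saddle.

**Result 1 (Permanent Head Collapse).** *Let $L=1$, with last-token readout, batch size one and $\eta\le1/3$. Suppose that every training sequence ends in the same unit vector $q$ and satisfies*

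$$
\frac1S\sum_sx_s=0,\qquad \frac1S\sum_sx_sx_s^\top=\Sigma
$$

*for one matrix $\Sigma\succeq\lambda I$ with $\lambda>0$. Suppose that, for some $R\ge0$, the labels satisfy*

$$
\Big|\sum_{i<t}y_i\Big|\le \frac R\eta+\frac{\eta\lambda^2t}{200}\qquad\text{for all }t. \tag{2}
$$

*There is $C_*=C_*(\eta,\lambda,R,D)$ such that, if $N\ge C_*\log(2\mathcal H/p)$, then with probability at least $1-p$ every head satisfies*

$$
|K_t^\top Q_tq|+|V_t^\top o_t|\le e^{-\eta^2\lambda^2t/10}\qquad\text{for all }t .
$$

*On this event every head converges to uniform attention at the query token, the output converges to zero, and $M_T\ge T/2-1$ for all $T$.*

The proof is in Appendix B. Condition (2) holds with $R=\eta P/2$ for any sequence of passes through a class-balanced dataset of size $P$. For independent fair labels it holds with probability at least $1-2e^{-R\lambda^2/100}$.

Near the saddle, a step with label $y$ multiplies each mode by $1+yx$, for some $x$ of order $\eta$. Opposite labels therefore contract the mode by $1-x^2$. The signal that distinguishes the classes enters only at the next order. A head must start a constant distance from the saddle to escape, and this has probability exponentially small in $N$.

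### 3.2 Scaling Number of Heads

The infinite-head limit contains these rare heads. We show that they suffice to learn a large class of tasks.

A *hard head* is a pair $(B_*,v_*)$ with $\|B_*\|\le1$, $\operatorname{rank}B_*\le N$ and $|v_*|=1$. For each query token $x_s$ it selects the token $x_s^*$ of the sequence that maximizes the score $x_s^\top B_*x$. It returns $a_*(X)=\sum_s\pi_sx^*_s$.

**Assumption T (teacher).** There are $J$ hard heads $(B_j,v_j)$ and margins $\delta\in(0,1]$ and $\gamma\in(0,\frac12]$ such that, on every example $(X,y)$ of the stream:

- for each head and query token, every token different from the selected one scores at least $\delta$ lower;
- each head either votes correctly, meaning $y\,v_j\cdot a_j(X)\ge\gamma$, or abstains, meaning $a_j(X)=0$;
- at least one head votes.

For $J=1$ this is classification by one hard-attention head with margins. Larger $J$ allows different attention mechanisms on different inputs, with inactive heads attending to a null token.

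**Assumption F (first minibatch).** For some unit vector $\bar u$, the column space of

$$
\Gamma_0=\frac1{|\mathfrak B_0|}\sum_{(X,y)\in\mathfrak B_0}y\,\Gamma(0,\bar u;X)
$$

contains all query tokens of the stream, and the nonzero singular values of $\Gamma_0$ are at least $\mu\in(0,1]$.

If the query token is fixed and $\mathfrak B_0$ is a single nonconstant sequence, Assumption T implies Assumption F with $\mu=\delta^2/(2S)$. For general queries and $S\ge2$, Assumption F holds with some $\mu>0$ for almost every first minibatch of at least $D$ sequences. Both facts are checked in Appendix A.

**Result 2 (Polynomial Mistake Bound for Infinite Heads).** *Let $L=1$, let Assumptions T and F hold, and let $\eta\le\gamma^2/(4J)$. Fix a horizon $T$ and put*

$$
\kappa=C\,\frac{JD^2N\big(N+\sqrt{\log(ST)}\big)}{\eta^2\gamma\,\delta^3\mu^5}.
$$

*For $\mathcal H=\infty$,*

$$
M_T\le\frac{CJ}{\eta\gamma}\,(\kappa+\log T).
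$$

*For any finite $\mathcal H\ge e^{2\kappa}$, the same bound holds with probability at least $1-e^{-\kappa/4}$.*

The order of the examples and the later batch sizes are arbitrary. The proof, in Appendix C, has three steps.

1. A fraction of order $e^{-\kappa}$ of the heads have such large initial values that the first SGD step gives them the teacher's attention pattern, with a saturated softmax. They keep this pattern until time $T$.
2. Every later error multiplies the value and output weights of these heads, whatever the other heads do.
3. The output is bilinear in $(o,V)$, so the mean squared size of these weights grows much more slowly. This limits the total error.

The first step is delicate. Rare heads must grow by a factor exponential in $\kappa$ before they affect the output, and their query and key gradients grow with them. Their logit gap must therefore exceed a multiple of $\kappa$. At Gaussian initialization, the log-probability cost of a large gap is proportional to the gap, which is too expensive. After one SGD step the gap can be quadratic in the cost.

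### 3.3 A Task with Two Examples

Let $z_1,z_2,z_3$ be unit vectors at angles $0^\circ,120^\circ,240^\circ$ in a plane of $\mathbb R^3$, and let $e$ be a unit normal to that plane. The *triangle task* uses last-token readout and the examples

$$
X_\pm=(\pm z_1,\pm z_2,\pm z_3,-e,e),\qquad y=\pm1 .
$$

One hard head of dimension one solves it.

**Result 3 (Unconditional Separation).** *Train on the triangle task with $\eta\le1/16$ and one independent uniformly random example per step. There is a constant $C_\eta$ such that the following hold.*

1. *If $L=1$ and $N\ge C_\eta\log(2\mathcal H)$, then with probability at least $0.99$, $M_T\ge T/2-1$ for all $T$.*
2. *If $L=1$ and $\log\mathcal H\ge C_\eta N(N+\sqrt{\log T})$, including $\mathcal H=\infty$, then with probability at least $0.99$, $M_T\le C_\eta(N^2+\log T)$.*
3. *For every finite $L$ and $\mathcal H$, the $N\to\infty$ limit has $f_t(X_+)=f_t(X_-)$ for all $t$. This part holds for every learning rate and every choice of minibatches from the task.*

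The proof is in Appendix D. To see what it says about scaling, consider one-layer models of the same large width $d$. With $N=1$ the model makes $O(\log T)$ mistakes for horizons up to $T=\exp(c_\eta\log^2d)$. With any $N\ge C_\eta\log(2d)$ it stays at chance forever. Increasing $N$ at fixed $\mathcal H$ has the same effect, so adding parameters under $\mu$P can turn a model that learns into one that never does.

### 3.4 A Separation Without Symmetry

The triangle task relies on an exact symmetry. The next result does not.

Fix a polynomial bound on the weights, and let $\mathcal C_n$ be the class of unions of $n$ halfspaces on $\{\pm1\}^n$ with integer weights within that bound. Their complements are intersections of halfspaces. Klivans and Sherstov [21] proved that, for a suitable polynomial weight bound, a polynomial-time PAC learner for this class would give a polynomial-time algorithm for the $\tilde O(n^{1.5})$-unique shortest vector problem (uSVP).

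We present an input $z$ as a sequence with last-token readout:

$$
x_s=e_s\otimes(z,1)/\sqrt{n+1}\quad(s\le n),\qquad x_{n+1}=e .
$$

Here $e_s$ is a standard basis vector, and $e$ is a unit vector in one extra coordinate. A model family *learns $\mathcal C_n$ efficiently* if online SGD achieves $\mathbb E M_T\le\varepsilon T$ for every target and input distribution, with $T\le\operatorname{poly}(n/\varepsilon)$. Its hyperparameters must be computable from $(n,\varepsilon)$ in time $\operatorname{poly}(n/\varepsilon)$.

**Result 4 (Superpolynomial Separation).**

1. *For every fixed $N$, the one-layer $\mathcal H=\infty$ limit learns $\mathcal C_n$ efficiently.*
2. *Assume that $\tilde O(n^{1.5})$-uSVP has no randomized polynomial-time algorithm, and take the weight bound of [21]. Then no family of $N\to\infty$ limits with $L,\mathcal H\le\operatorname{poly}(n/\varepsilon)$ learns $\mathcal C_n$ efficiently while all numbers in its recursion (Lemma 5) stay below $2^{\operatorname{poly}(n/\varepsilon)}$ in magnitude. The same holds for finite models of polynomial size under the same bound on magnitudes.*

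The proof is in Appendix E. In the $N\to\infty$ limit, the softmax acts only on deterministic order parameters. All fields are then Gaussian, and the limit can be computed in polynomial time. In the $\mathcal H\to\infty$ limit, the softmax sits inside the average over heads, and the tails of that average carry out an exhaustive search.

## 4 Discussion

For attention-only transformers, the two width limits have different learning abilities. The one-layer infinite-head limit has a perceptron-type guarantee for hard attention. The collapsed limit can miss a task that one head of dimension one represents, and neither depth nor training time repairs this. For one layer the failure persists at finite size unless the number of heads is exponential in $N$.

These results also bear on the use of infinite limits at long training times. On the triangle task at large fixed $N$, models with up to $e^{c_\eta N}$ heads all give outputs near zero, although the $\mathcal H\to\infty$ limit learns. Agreement across a very wide range of head counts therefore need not mean that the limit has been reached.

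**Limitations and Future Directions.** We omit MLP blocks and layer normalization, and we do not train the embedding or readout. With MLP blocks the $N\to\infty$ limit is no longer Gaussian, and our lower bounds do not apply.

Results 1 and 2 concern one layer. Result 1 needs matched token moments and single-example steps, and it makes no claim about full-batch descent. Result 2 does not cover label noise or arbitrary linear combinations of teacher heads. Its head count is far beyond practical sizes, and Result 4 indicates that this cannot be avoided in general.

On the triangle task, the required value of $\log\mathcal H$ lies between order $N$ and order $N^2$. We have not closed this gap.

# Appendix

## A Preliminaries

**Reduction to heads.** For $L=1$, define $o=W_O^\top w/\sqrt{Nd}$ and $Q=W_QW^0/\sqrt{Nd}$, and define $K,V$ in the same way as $Q$. By orthogonality of the columns of $W^0$, all entries are independent $\mathcal N(0,1/N)$. The skip connection contributes nothing because $w^\top W^0=0$. Substitution gives the formula for $f$ in Section 2.2.

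Each of the four linear maps from original to reduced weights, composed with its adjoint, equals $I/N$. SGD with rate $\eta d$ on the original weights is therefore SGD with rate $\eta\mathcal H$ on the reduced weights. This gives (1).

**Growth of values.** Let $\beta_t=\sum_i|r_i|\le\eta$. Each row $(o_n,V_{n\cdot})$ evolves by the linear map $(o,v)\mapsto(o+b\cdot v,\;v+ob)$, which has norm at most $1+|b|$. Since $|b|\le\beta_t$,

$$
|(o_{t+1},V_{t+1})|\le(1+\beta_t)\,|(o_t,V_t)|. \tag{3}
$$

**The limit $\mathcal H\to\infty$.** The output of a head at step $t$ is a continuous function of its initialization $\theta_0$ and of the earlier $r_i$, which lie in a compact set. By (3), it is bounded by $e^{2\eta t}|\theta_0|^2$. The uniform law of large numbers and induction on $t$ give the convergence stated in Section 2.2.

**Softmax estimates.** Let $\operatorname{Cov}_s$ be the covariance of the tokens under the attention weights of query $x_s$. Differentiation gives $\Gamma(B,u;X)=\sum_s\pi_sx_s(\operatorname{Cov}_su)^\top$. The derivative of this covariance with respect to $B^\top x_s$ is a third central moment, of norm at most $8$. Hence

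$$
|a|\le1,\qquad\|\Gamma(B,u;X)\|\le|u|,\qquad\|\Gamma(B,u;X)-\Gamma(0,u;X)\|\le8\|B\|\,|u|. \tag{4}
$$

Say that $B$ has *gap $\Lambda$* for teacher head $j$ if $x_s^\top B(x_s^*-x')\ge\Lambda$ for every sequence in the stream, every query token $x_s$, and every token $x'\ne x_s^*$ of that sequence. Changing $B$ by $\Delta$ lowers the gap by at most $2\|\Delta\|$. With gap $\Lambda$, the total attention weight away from $x_s^*$ is at most $Se^{-\Lambda}$, so

$$
|a(B;X)-a_j(X)|\le2Se^{-\Lambda},\qquad\|\Gamma(B,u;X)\|\le4Se^{-\Lambda}|u|. \tag{5}
$$

**Assumption F.** With a fixed query $q$ and one sequence, $\Gamma_0=\pm q(\operatorname{Cov}\bar u)^\top$, where the covariance is taken under uniform weights. If the sequence is nonconstant, Assumption T gives two tokens with $|q|\,|x-x'|\ge\delta$. Also $\|\operatorname{Cov}\|\ge|x-x'|^2/(2S)$. Taking $\bar u$ to be a top eigenvector gives a singular value of at least $\delta^2/(2S)$.

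For general queries, fix the labels and $\bar u=D^{-1/2}(1,\dots,1)$. Then $\det\Gamma_0$ is a polynomial in the tokens. Let sequence $i\le D$ have $e_i$ at one query position, and let all other tokens in the minibatch be zero. This makes $\Gamma_0$ diagonal and invertible. The polynomial is therefore nonzero almost everywhere.

## B Proof of Permanent Head Collapse

### B.1 Closed Equations Near the Saddle

For one head, put $\tilde q=Qq$, $k=K^\top\tilde q$ and $z=(u,k)$. Let $g=\operatorname{Cov}_Su$, so that $G=r\,qg^\top$. Define

$$
\mathcal G=\begin{pmatrix}V^\top V+|o|^2I&0\\0&K^\top K+|\tilde q|^2I\end{pmatrix},\qquad
\mathcal S=\begin{pmatrix}0&\Sigma\\\Sigma&0\end{pmatrix}.
$$

By (1), $\tilde q\leftarrow\tilde q+rKg$ and $K\leftarrow K+r\tilde qg^\top$. Multiplying out gives

$$
z\leftarrow z+r\,\mathcal G\binom ag+r^2\binom{(u\cdot a)\,a}{(k\cdot g)\,g}.
$$

The sequences are centered and have covariance $\Sigma$. Thus $|a|\le|k|$, $|g|\le|u|$ and $(a,g)=\mathcal Sz+O(|z|^2)$.

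Let $\zeta_t$ be the largest value of $|z_t|$ over the heads. On training sequences $|f_t|\le\zeta_t^2$, so $r=\eta y_t/2+O(\eta\zeta_t^2)$. As long as $\zeta_t\le1$ and $\mathcal G_t\preceq3I$, we obtain

$$
z_{t+1}=\Big(I+\frac\eta2y_t\mathcal G_t\mathcal S\Big)z_t+O(\eta\zeta_t^2),\qquad
\|\mathcal G_{t+1}-\mathcal G_t\|\le C\eta\zeta_t^2. \tag{6}
$$

For the second bound, $V^\top V$ changes by $r(ua^\top+au^\top)+r^2|o|^2aa^\top$, and $|o|^2$ changes by $2r\,u\cdot a+r^2|Va|^2$. The other block has the same form, with $(K,\tilde q,k,g)$ in place of $(V,o,u,a)$.

### B.2 Initialization

For a small absolute constant $c_0$, set

$$
\nu=\eta^2\lambda^2/8,\qquad\epsilon=c_0\,\nu e^{-12R}/\eta,\qquad Z=4e^{6R}\epsilon .
$$

Every entry of $z_0$ and of $\mathcal G_0-2I$ is an average of $N$ independent centered subexponential variables. By Bernstein's inequality and a union bound, all heads satisfy

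$$
|z_0|\le\epsilon,\qquad\|\mathcal G_0-2I\|\le\tfrac12,
$$

except with probability $C\mathcal HD^2\exp(-cN\epsilon^2/D^2)$. This is at most $p$ for a suitable $C_*$. The rest of the proof is deterministic.

### B.3 Contraction for All Time

We show by induction that $\zeta_t\le Ze^{-7\nu t/8}$. This holds at $t=0$. Suppose it holds for all $t<n$.

Since $\eta Z/\nu\le4c_0$, summing the second bound in (6) shows, step by step, that $I\preceq\mathcal G_t\preceq3I$ for $t\le n$. It also gives

$$
\|\mathcal G_t-\mathcal G_n\|\le C\,\frac{\eta Z^2}{\nu}\,e^{-7\nu t/4}\le Ze^{-7\nu t/8}.
$$

We may therefore replace $\mathcal G_t$ in (6) by its terminal value:

$$
z_{t+1}=\Big(I+\frac\eta2y_t\mathcal G_n\mathcal S\Big)z_t+\xi_t,\qquad|\xi_t|\le C\eta Z^2e^{-7\nu t/4}\quad(t<n).
$$

The linear factors now commute. The matrix $\mathcal G_n\mathcal S$ is conjugate to the symmetric matrix $\mathcal G_n^{1/2}\mathcal S\mathcal G_n^{1/2}$, through a map of condition number at most $\sqrt3$. Its eigenvalues have modulus in $[\lambda,3]$.

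Let $x$ be an eigenvalue of $\frac\eta2\mathcal G_n\mathcal S$, so that $\eta\lambda/2\le|x|\le3\eta/2\le1/2$. Write $Y_t=\sum_{i<t}y_i$. Then

$$
\prod_{i=s}^{n-1}(1+y_ix)=e^{(Y_n-Y_s)\operatorname{artanh}x}\,(1-x^2)^{(n-s)/2}\le e^{3\eta(|Y_n|+|Y_s|)-\nu(n-s)} .
$$

Condition (2) gives $3\eta|Y_t|\le3R+\nu t/8$. The propagator from time $s$ to time $n$ thus has norm at most $\sqrt3\,e^{6R-7\nu n/8+9\nu s/8}$. Variation of constants yields

$$
|z_n|\le\sqrt3\,e^{6R-7\nu n/8}\Big(\epsilon+C\eta Z^2\sum_{t\ge0}e^{-5\nu t/8}\Big)\le\sqrt3\,e^{6R-7\nu n/8}\big(\epsilon+C\eta Z^2/\nu\big).
$$

We have $\eta Z^2/\nu=16c_0\epsilon$. For small $c_0$ the last bracket is at most $2\epsilon$, and the induction closes.

For small $c_0$ we also have $\sqrt2Z\le1$, which gives the stated decay. Since $\operatorname{err}_t\ge\frac12-\frac14|f_t|$,

$$
M_T\ge T/2-CZ^2/\nu\ge T/2-1 .
$$

This proves Result 1. $\square$

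For independent fair labels, $\exp(2\sigma Y_t-2\sigma^2t)$ is a supermartingale. Ville's inequality bounds the probability that $Y_t\ge R/\eta+\sigma t$ for some $t$ by $e^{-2\sigma R/\eta}$. Taking $\sigma=\eta\lambda^2/200$ and both signs gives the probability stated after Result 1.

## C Proof of the Mistake Bound

Write $\tau_t=\sum_{s<t}\beta_s$, so that $\tau_T=\eta M_T$. The hypotheses imply $\eta\le1/16$.

### C.1 The Population Grows Slowly

**Lemma 1.** *Let $m_t=\langle|o_t|^2+|V_t|^2\rangle$. Then $m_t\le(m_0+t)\,e^{\eta\tau_t}$.*

*Proof.* By (1),

$$
m_{t+1}=m_t+4\langle u\cdot b\rangle+\langle|Vb|^2+|o|^2|b|^2\rangle\le(1+\beta_t^2)\,m_t+4\sum_ir_if_t(X_i).
$$

Since $x/(1+e^x)\le\frac12$ for all real $x$, the last term is at most $2\eta\le1$. Use $\beta_t^2\le\eta\beta_t$ and iterate. $\square$

This bound needs no control of the query and key matrices.

### C.2 A Correct Head Grows Quickly

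**Lemma 2.** *Let $(o_t,v_t)\in\mathbb R\times\mathbb R^D$ satisfy $o_{t+1}=o_t+b_t\cdot v_t$ and $v_{t+1}=v_t+o_tb_t$ for $t\ge1$. Suppose that $o_1>0$ and $|v_1|\le o_1/2$. Suppose that, for a unit vector $v_*$ and some $\gamma\in(0,\frac12]$,*

$$
|b_t|\le\sigma_t\le\gamma^2/4,\qquad v_*\cdot b_t\ge\gamma\sigma_t .
$$

*Then $o_t\ge\frac14o_1\exp\big(\frac\gamma3\sum_{1\le s<t}\sigma_s\big)$.*

*Proof.* Let $\phi_t=v_*\cdot v_t+o_1$. We prove by induction that

$$
\text{(a)}\ \max(o_t,|v_t|)\le\phi_t/\gamma,\qquad
\text{(b)}\ |v_t|^2-o_t^2\le\tfrac18\phi_t^2-\tfrac34o_1^2,\qquad
\text{(c)}\ o_t\ge\phi_t/2>0 .
$$

All three hold at $t=1$, since $o_1/2\le\phi_1\le3o_1/2$. Assume them at time $t$. We drop the index and mark time $t+1$ with a prime. First, $\phi'-\phi\ge\gamma\sigma o\ge0$.

For (a), both $|v'|\le|v|+\sigma o$ and $o'\le o+\sigma|v|$ are at most $\max(o,|v|)+\sigma o$. This is at most $\phi'/\gamma$.

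For (b), the left side increases by

$$
o^2|b|^2-(b\cdot v)^2\le(\sigma o)^2\le\frac{\gamma\phi}{4}\cdot\frac{\phi'-\phi}{\gamma}\le\frac{\phi'^2-\phi^2}{8}.
$$

For (c), combine (b) at time $t+1$ with $|v'|\ge|\phi'-o_1|$:

$$
o'^2\ge(\phi'-o_1)^2+\tfrac34o_1^2-\tfrac18\phi'^2\ge\big(\tfrac37-\tfrac18\big)\phi'^2\ge\tfrac14\phi'^2 .
$$

Also $o'\ge\phi/2-\gamma\phi/4>0$, so (c) follows.

By (c), $\phi'\ge(1+\gamma\sigma/2)\phi\ge e^{\gamma\sigma/3}\phi$. Iterating and applying (c) once more proves the lemma. $\square$

### C.3 The First Step Saturates Rare Heads

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $\rho\ge C_0/\delta$, and set*

$$
\chi=\frac{C_0\rho^2}{\delta\mu^5},\qquad A=\sqrt{8\chi/\eta},\qquad R_0=2\chi\rho+2A .
$$

*For each $j$ there is a point $\theta_j$, depending only on the teacher, $\mathfrak B_0$ and these parameters, with $|\theta_j|^2\le CD\chi/\eta$. Suppose that the mean of $|f_0|$ on $\mathfrak B_0$ is at most $\delta\mu^2/C_0$. Then every head with $|\theta_0-\theta_j|\le1/\chi$ satisfies the following at time $1$.*

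1. *Its matrix $B$ has gap $\chi\rho^2\delta/2$ for teacher head $j$.*
2. *The first row $(o,v)$ of $(o,V)$ satisfies $o\ge8$ and $|v|\le o/2$.*
3. *The norms $\|Q\|$, $\|K\|$ and $|(o,V)|$ are at most $R_0$.*

*Proof.* Multiply $B_j$ on the left by the projection onto the column space of $\Gamma_0$. By Assumption F this changes no score. The singular value decomposition then gives $B_j=Q_*^\top K_*$, where $Q_*,K_*\in\mathbb R^{N\times D}$ have norm at most $1$ and the rows of $Q_*$ lie in that column space.

Let $+$ denote the pseudoinverse. Put $\Pi=\Gamma_0^+\Gamma_0$ and $F=Q_*(\Gamma_0^\top)^+$, so that $F\Gamma_0^\top=Q_*$ and $F\Pi=F$. Define $\theta_j=(\bar Q,\bar K,\bar V,\bar o)$ by

$$
\bar Q=\frac\rho\chi(K_*-F)\Gamma_0^+,\qquad\bar K=\rho\big(K_*(I-\Pi)+F\big),\qquad\bar V=\frac A4e_1\bar u^\top,\qquad\bar o=Ae_1 .
$$

These choices satisfy

$$
\chi\bar K\Gamma_0^\top=\chi\rho\,Q_*,\qquad\bar K+\chi\bar Q\Gamma_0=\rho K_* . \tag{7}
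$$

They also satisfy $\|\bar K\|\le2\rho/\mu$ and $\|\bar Q\|\le2\rho/(\chi\mu^2)$, which gives the bound on $|\theta_j|^2$.

For a head within $1/\chi$ of $\theta_j$, the initial values obey

$$
\|K\|\le\frac{3\rho}\mu,\qquad\|Q\|\le\frac{3\rho}{\chi\mu^2},\qquad\|B\|\le\frac{9\delta\mu^2}{C_0},\qquad\Big|u-\frac{A^2}4\bar u\Big|\le\frac{3A}\chi .
$$

Use (4), the bound $|\operatorname{err}_0-\frac12|\le\frac14|f_0|$ and the identity $\chi=\eta A^2/8$. The matrix $G$ of the first step then satisfies

$$
\|G-\chi\Gamma_0\|\le\chi\xi,\qquad\xi=C\delta\mu^2/C_0 .
$$

By (1), (7) and $\|\Gamma_0\|\le1$,

$$
\frac{\|Q_1-\chi\rho Q_*\|}{\chi\rho}\le\frac3{\chi^2\mu^2}+\frac1{\chi\rho}+\frac{3\xi}\mu,\qquad
\frac{\|K_1-\rho K_*\|}\rho\le\frac2\rho+\frac{3\xi}{\mu^2}.
$$

Both right sides are at most $\delta/12$ when $C_0$ is large. Hence $\|Q_1^\top K_1-\chi\rho^2B_j\|\le\chi\rho^2\delta/4$, which proves part 1.

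Since $|b|\le\eta\le1/16$, the first row at time $1$ has $o\ge\frac{63}{64}A-2$ and $|v|\le\frac5{16}A+2$. Part 2 follows because $A\ge20$ when $C_0$ is large. Part 3 follows from the last display and (3). $\square$

### C.4 Saturated Heads Keep Their Pattern

For the minibatch at time $s$, let $b^j_s=\sum_ir_i\,a_j(X_i)$, where the $r_i$ are those of the actual run.

**Lemma 4.** *Let $\bar\tau>0$ and $\Lambda=3\bar\tau+\log(100SR_0^4)$. Suppose that a head has gap $\Lambda+1$ for teacher head $j$ at time $1$ and satisfies part 3 of Lemma 3. If $\tau_t\le\bar\tau$, then its first row at time $t$ is within distance $1$ of the row obtained by using $b_s^j$ in place of $b$ at all times $1\le s<t$.*

*Proof.* Put $\omega=Se^{-\Lambda}=e^{-3\bar\tau}/(100R_0^4)$. By (3), $|u|\le R_0^2e^{2\bar\tau}$ through time $t$.

Suppose that the gap is at least $\Lambda$ at times $1,\dots,n-1$, where $n\le t$. By (5),

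$$
\sum_{1\le s<n}\|G_s\|\le4\omega\bar\tau R_0^2e^{2\bar\tau}\le\frac1{25R_0^2}.
$$

By (1), $\|Q\|$ and $\|K\|$ stay below $2R_0$ through time $n$, and each matrix moves by at most $2/(25R_0)$. Thus $B$ moves by at most $8/25$, and the gap at time $n$ is at least $\Lambda$. By induction the gap persists through time $t$.

Now (5) gives $|b_s-b_s^j|\le2\omega\beta_s$. Both linear recursions have one-step norm at most $1+\beta_s$. Their solutions therefore differ by at most $2\omega\bar\tau R_0e^{\bar\tau}\le1$. $\square$

### C.5 Proof of Result 2

For a large absolute constant $C_1\ge C_0^2$, apply Lemma 3 with

$$
\rho^2=C_1\frac{JD\big(N+\sqrt{\log(ST)}\big)}{\eta\gamma\delta^2}.
$$

**Mass of the rare heads.** The initialization has $N(3D+1)$ independent $\mathcal N(0,1/N)$ coordinates. Shifting a symmetric set by $\theta_j$ multiplies its probability by at least $e^{-N|\theta_j|^2/2}$. Comparing the centered ball with an inscribed cube gives

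$$
\mathbb P\big(|\theta_0-\theta_j|\le1/\chi\big)\ge e^{-N|\theta_j|^2/2}\big(3\chi\sqrt{3D+1}\big)^{-N(3D+1)}\ge e^{-\kappa},\qquad\kappa:=\frac{C_2ND\chi}\eta .
$$

Here we used $D\le\chi$, and $C_2\ge1$ does not depend on $C_1$. This $\kappa$ has the form stated in Result 2.

We work on the event where three properties hold:

- each of the $J$ balls contains a fraction at least $e^{-\kappa}/2$ of the heads;
- $m_0\le e^\kappa$;
- the mean of $|f_0|$ on $\mathfrak B_0$ is at most $e^{-\kappa/2}$, and hence at most $\delta\mu^2/C_0$.

For $\mathcal H=\infty$ they all hold, since $m_0=D+1$ and $f_0=0$. For finite $\mathcal H\ge e^{2\kappa}$, we have $\mathbb Em_0=D+1$ and $\mathbb Ef_0(X)^2\le1/\mathcal H$. Chebyshev's and Markov's inequalities bound the failure probability by

$$
4Je^{-\kappa}+(D+1)e^{-\kappa}+e^{-\kappa/2}\le e^{-\kappa/4}.
$$

**The gap is large enough.** Set

$$
\tau_*=\frac{3J}\gamma(2\kappa+\log T+3),\qquad\bar\tau=\tau_*+1 .
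$$

Since $R_0\le C\chi^2$, the value $\Lambda$ in Lemma 4 satisfies

$$
\Lambda+1\le C\Big(\frac{JND}{\eta\gamma}\,\chi+\frac J\gamma\log(ST)\Big).
$$

The first term in the bracket is at most $\chi\rho^2\delta/C_1$. The second is at most $\rho^4/C_1^2\le\chi\rho^2\delta/C_1^2$. For large $C_1$ we get $\Lambda+1\le\chi\rho^2\delta/2$. Lemma 4 therefore applies to all heads in the $J$ balls.

**Comparison of growth rates.** We prove by induction that $\tau_t\le\tau_*$ for $t\le T$. This is clear for $t\le1$. If $\tau_{t-1}\le\tau_*$, then $\tau_t\le\bar\tau$.

Let $\sigma_s^j$ be the sum of $|r_i|$ over the examples of $\mathfrak B_s$ on which teacher head $j$ votes. The sign of $r_i$ is $y_i$, so Assumption T gives

$$
|b_s^j|\le\sigma^j_s\le\gamma^2/4,\qquad v_j\cdot b_s^j\ge\gamma\sigma_s^j,\qquad\sum_j\sigma_s^j\ge\beta_s .
$$

Choose $j$ with $\sum_{1\le s<t}\sigma_s^j\ge(\tau_t-\eta)/J$. By Lemmas 2, 3 and 4, every head in the $j$th ball has

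$$
|o_t|\ge2e^{\gamma(\tau_t-\eta)/(3J)}-1\ge e^{\gamma(\tau_t-\eta)/(3J)} .
$$

Together with Lemma 1, this gives

$$
\tfrac12e^{-\kappa}\,e^{2\gamma(\tau_t-\eta)/(3J)}\le m_t\le2Te^\kappa e^{\eta\tau_t}.
$$

Since $\eta\le\gamma/(3J)$, taking logarithms yields $\tau_t\le\tau_*$. The induction closes, and $M_T\le\tau_*/\eta$. $\square$

## D The Infinite $N$ Limit at Any Depth

### D.1 Existence and Computation

We use the master theorem for Tensor Programs [4, Theorem E.15]; see also [2]. Consider a fixed finite program that starts from independent standard Gaussian vectors in $\mathbb R^N$ and independent $N\times N$ matrices with independent $\mathcal N(0,1/N)$ entries. Each instruction does one of three things:

- it multiplies a vector by one of the matrices or its transpose;
- it applies a pseudo-Lipschitz function of earlier vectors and scalars, coordinate by coordinate;
- it averages such a function over coordinates to form a scalar.

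The theorem states that every scalar converges almost surely to a deterministic limit. The limit is obtained by replacing each vector $x$ with a random variable $Z^x$ and each average with an expectation, where

$$
Z^{Wx}=\hat Z^{Wx}+\sum_yZ^y\,\mathbb E\frac{\partial Z^x}{\partial\hat Z^{W^\top y}},\qquad
\mathbb E\,\hat Z^{Wx}\hat Z^{Wx'}=\mathbb E\,Z^xZ^{x'} . \tag{8}
$$

The sum runs over earlier products $W^\top y$. The symbols $\hat Z$ are centered and jointly Gaussian. Those belonging to different matrices, counting $W$ and $W^\top$ separately, are independent of each other and of the initial vectors.

The next lemma is the attention analogue of the closed equations for deep linear networks [2, 6].

**Lemma 5.** *For fixed $L,\mathcal H$ and finitely many steps, the outputs of the model in Section 2.1 converge in probability to deterministic limits as $N\to\infty$. These limits are given by a recursion of additions, multiplications, softmax evaluations and sigmoid evaluations. Its length is polynomial in $L,\mathcal H,S,D$ and the total number of examples. If all its numbers have magnitude at most $2^E$, the outputs can be computed to accuracy $2^{-E}$ in time polynomial in this length and $E$.*

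*Proof.* By rotational invariance of the Gaussian weights, the law of the outputs does not depend on the orthogonal frame $(W^0,w)$. We take the frame obtained by Gram–Schmidt from independent Gaussian vectors. Its coefficients are smooth functions of a normalized Gram matrix that tends to $I$. They can therefore be replaced by globally Lipschitz functions that agree with them near $I$.

Split each residual vector into $\mathcal H$ blocks of length $N$, and each matrix into $N\times N$ blocks. A trained matrix is its initial value plus a sum of outer products of earlier forward and backward vectors. As in [1], rescale the backward vectors by $d$. Training then uses only products with initial matrices, normalized inner products, scalar softmax and sigmoid evaluations, and linear combinations of vectors with scalar coefficients. This is a program of polynomial length, and the master theorem applies.

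All operations on vectors are linear. By (8), each $Z^x$ is a formal linear combination of Gaussian symbols. Store its coefficients and the covariance matrix of the symbols. A derivative in (8) is a stored coefficient, and an inner product is a bilinear expression in stored coefficients. Each instruction thus takes polynomially many operations.

Under the bound on magnitudes, each operation amplifies small errors by a factor at most $2^{O(E+1)}$. Polynomially many bits therefore suffice. $\square$

### D.2 Proof of Result 3

**Part 1.** Both sequences are centered and end in $e$. Their common covariance has eigenvalues $\frac3{10},\frac3{10},\frac25$. Choose $R$ so that (2) fails with probability at most $0.005$, and apply Result 1 with $p=0.005$.

**Part 2.** Let $k_*$ and $v_*$ be the unit vectors in the plane at angles $30^\circ$ and $-60^\circ$, and let $B_*=ek_*^\top$. This head selects the token at $0^\circ$ in $X_+$ and the token at $60^\circ$ in $X_-$, with $\delta=\sqrt3/2$. Their values are $\frac12$ and $-\frac12$. Assumption T thus holds with $J=1$ and $\gamma=\frac12$. Assumption F holds with $\bar u=e$ and $\mu=\frac25$. Apply Result 2, conditionally on the stream.

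**Part 3.** Fix $t$. We expand the residual stream over paths, as in [25]. A *path* is a product, possibly empty, of trained maps $W^\ell_{O\mathfrak h}W^\ell_{V\mathfrak h}/d$ over increasing layers. For paths $P,P'$, consider the bilinear and linear forms on $\mathbb R^D$ given by

$$
\Phi(x,x')=\frac{(W^\ell_{Q\mathfrak h}PW^0x)\cdot(W^\ell_{K\mathfrak h}P'W^0x')}{Nd},\qquad\psi(x)=\frac{w\cdot PW^0x}d .
$$

By induction over layers, each $h^\ell_s$ is a linear combination of vectors $PW^0x_{s'}$, with coefficients determined by the earlier attention logits. Hence $f_t(X)$ is a continuous function, independent of $N$, of the finitely many numbers $\Phi(x_s,x_{s'})$ and $\psi(x_s)$. These numbers can be appended to the program of Lemma 5, so all the forms have deterministic limits.

Let $U$ be the rotation by $120^\circ$ about $e$. It permutes the tokens of each of $X_+$ and $X_-$ and fixes the last token. Replacing $W^0$ by $W^0U$ therefore leaves each training loss unchanged as a function of the trained weights. So it leaves the trained weights unchanged as well.

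The replacement also preserves the law of the random frame in Lemma 5. The deterministic limits must then satisfy

$$
\Phi(Ux,Ux')=\Phi(x,x'),\qquad\psi(Ux)=\psi(x).
$$

The rotation $U$ fixes no nonzero vector in the plane. Thus $\psi$, $\Phi(e,\cdot)$ and $\Phi(\cdot,e)$ all vanish on the plane. It follows that every limiting form is also invariant under the map that negates the plane and fixes $e$. This map takes $X_+$ to $X_-$, so $f_t(X_+)=f_t(X_-)$ in the limit. $\square$

## E Proof of the Superpolynomial Separation

**Part 1.** Write the target as $y=+1$ exactly when $g_s(z)>0$ for some $s\le n$, where each $g_s$ is affine with polynomially bounded integer coefficients. Replacing $g_s$ by $2g_s-1$, we may assume that it never vanishes.

Define $w_s$ by $w_s\cdot(z,1)=(n+1)g_s(z)+s$. This number has the sign of $g_s(z)$. The $n$ numbers $w_s\cdot(z,1)$ and the number $0$ are distinct modulo $n+1$, so any two differ by at least $1$. Put

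$$
k_*=\sum_se_s\otimes w_s,\qquad B_*=\frac{ek_*^\top}{|k_*|},\qquad v_*=\frac1{\sqrt2}\Big(\frac1{\sqrt n}\sum_se_s\otimes(0,1)-e\Big).
$$

This head selects one of $x_1,\dots,x_n$ when $y=+1$, and selects $e$ otherwise. Assumption T holds with $J=1$ and

$$
\delta=\frac1{|k_*|\sqrt{n+1}},\qquad\gamma=\frac1{\sqrt{2n(n+1)}} .
$$

Assumption F holds with $\bar u=e$ and $\mu=n/(n+1)^2$. With $\eta=\gamma^2/4$, Result 2 gives $M_T\le\operatorname{poly}(n)\,(1+\log T)$ for every stream. This is at most $\varepsilon T$ for some $T\le\operatorname{poly}(n/\varepsilon)$.

**Part 2.** Suppose that such a family of $N\to\infty$ limits learns $\mathcal C_n$ efficiently. Draw $t$ uniformly from $\{0,\dots,T-1\}$, and draw $t$ training examples. By Lemma 5, the value of $f_t$ at any new input can be computed to accuracy $1/2$ in polynomial time. Predict the sign of this approximation.

A wrong prediction implies $yf_t\le1/2$, and hence $\operatorname{err}_t\ge1/4$. The next training example is independent of $f_t$, so the expected test error is at most $4\,\mathbb EM_T/T\le4\varepsilon$. Markov's inequality turns this into a polynomial-time PAC learner for $\mathcal C_n$. By [21], this contradicts the assumption on uSVP.

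For a finite model of polynomial size, sample the initialization to polynomially many bits and simulate SGD directly. The precision estimate of Lemma 5 applies, and the same argument completes the proof. $\square$
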